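# TRANSLATION-INVARIANT CONES OF INVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $C^1$ functions $f$ on $\mathbf R^n$, monotone in no direction, for which every nonnegative combination of translates is invex. Such a function has an invex kernel depending only on $x-u$. If $f=o(|x|^2)$ then $f$ is convex, and this fails for $O(|x|^2)$. If $f$ has polynomial growth and the kernel is twice differentiable at $0$, then the second derivative of the kernel is the product of a nilpotent commutative algebra. Every such algebra occurs, and the least possible growth exponent of $f$ is its nilpotency class. The corresponding cone of invex functions arises from the convex functions by a smooth change of variables exactly when the algebra is associative.

*Mathematics subject classification*: 90C26, 26B25, 17A30.

## 1. Introduction

A differentiable function is *invex* (Hanson [6], Craven [2]) precisely when each of its stationary points is a global minimum. This property can be lost under addition, but it survives when the summands share a kernel $\eta(x,u)$. Craven and Glover [3] characterized the existence of a common kernel by multipliers. They also pointed out two kinds of convex cones of invex functions: the compositions $q\circ\varphi$ with $\varphi$ fixed, and the ratios $\alpha/\beta$ with $\beta$ fixed.

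The cone of convex functions has a further property, which these cones generally lack: it is closed under translation. For this reason the location problem

$$(P)\qquad \underset{x\in\mathbf R^n}{\text{Minimize}}\ \sum_i\lambda_i f(x-a_i),\qquad \lambda_i\geqslant0,$$

with a convex loss $f$ is invex for all data. Which other functions, and which other cones, behave in this way?

We consider $C^1$ functions that are monotone in no direction, for example those with a strict local minimum. The answer then depends on growth at infinity. This paper shows that

(a) each nilpotent commutative algebra of class $d$ defines a translation-invariant cone of invex functions, which has a coercive member of growth $O(|x|^d)$ and to which no further $C^2$ function can be added (Theorems 1 and 2);

(b) $(P)$ is invex for all data exactly when $f$ has a kernel $\eta(x-u)$; with no regularity assumed of $\eta$, subexponential growth of $f$ then makes $\eta$ triangular, and subquadratic growth makes $f$ convex (Theorems 3 to 5);

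(c) if $f=O(|x|^p)$ and $\eta$ is twice differentiable at $0$, then $f$ belongs to one of the cones in (a), with $d\leqslant p$ (Theorem 7).

Consequently a torsion-free translation-invariant connection on $\mathbf R^n$ admits a coercive geodesically convex $C^1$ function of polynomial growth if and only if its Christoffel symbols define a nilpotent algebra (Theorem 8).

I have not found the question in the literature. Common kernels for finite families are characterized in [3] and [9], and for one variable the related aggregation of single crossing functions is treated in [12]. Nishioka [10] constructs explicit kernels and proposes classifying invex functions by the structure of their kernels. His kernel for the Rosenbrock function is the simplest nonlinear instance of (a). Pini [11], Udrişte [14] and Wang and Ye [15] study convexity along curves or geodesics suited to a given function. For nonconvex location estimation, Freedman and Diaconis [4] give examples of nonuniqueness, and Kent and Tyler [7] obtain uniqueness by restricting the distribution of the data.

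## 2. Definitions and symbols

Real functions on $\mathbf R^n$ are assumed to be $C^1$ unless stated otherwise. We write $f^+=\max(f,0)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $c,C$ denote positive constants, which may change from line to line.

A function $f$ is *translation-invex* if every finite nonnegative combination of its translates is invex. A map $\eta:\mathbf R^n\to\mathbf R^n$, not assumed continuous, is a *difference kernel* for $f$ if

$$f(u+h)-f(u)\geqslant f'(u)\eta(h)\qquad(u,h\in\mathbf R^n).\tag{1}$$

Its *defect* is $b(h)=\eta(h)-h$.

We say that $f$ has *order* $p$, where $p\geqslant1$, if $f^+=O(|x|^p)$ at infinity. It is *subexponential* if $f^+=O(e^{\varepsilon|x|})$ for every $\varepsilon>0$, and *coercive* if $f(x)\to\infty$ as $|x|\to\infty$.

The hypothesis that $f$ is monotone in no direction reads

$$(N)\qquad(\forall w\neq0)(\exists u)\ f'(u)w>0.$$

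It holds if $f$ is coercive or has a strict local minimum. Under $(N)$, compactness of the unit sphere gives points $u_1,\dots,u_m$ with $\max_i f'(u_i)w\geqslant c|w|$ for all $w$. Hence every difference kernel for $f$ satisfies $\eta(0)=0$ and

$$|\eta(h)|\leqslant C\bigl(1+\max_i f^+(u_i+h)\bigr).\tag{2}$$

An *algebra* $A$ will mean $\mathbf R^n$ with a commutative bilinear product $v\circ w$, not necessarily associative. Let $A^k$ be the span of all products of $k$ elements, with any bracketing. Then $A^{k+1}\subset A^k$ and $A^i\circ A^j\subset A^{i+j}$. The algebra is *nilpotent of class* $d$ if $A^d\neq0=A^{d+1}$.

The *geodesics* of $A$ are the solutions of $\ddot x=-\dot x\circ\dot x$. They are the geodesics of the connection whose Christoffel symbols are the structure constants of $A$, and a translate of a geodesic is a geodesic. (The use of such algebras for quadratic differential equations goes back to Markus [8].) For $F\in C^2$, the second derivative of $F$ along a geodesic with position $x$ and velocity $v$ is

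$$HF(x)(v)=F''(x)(v,v)-F'(x)(v\circ v).$$

Finally, $Z_t$ denotes a Poisson random variable of mean $t$, minus $t$. With $\mathbf E$ for expectation, we have $\mathbf EZ_t=0$, $\mathbf EZ_t^2=t$, and

$$\mathbf E e^{\theta Z_t}=\exp\bigl(t(e^\theta-1-\theta)\bigr)\leqslant e^{t\theta^2}\qquad(|\theta|\leqslant1).\tag{3}$$

## 3. Classes of translation-invex functions

The functions satisfying (1) for a fixed $\eta$ form a translation-invariant convex cone of invex functions. Each of them is therefore translation-invex.

(I) The kernel $\eta(h)=h$ gives the convex functions.

(II) If $f'(u)w<0$ for some $w$ and all $u$, then no nontrivial nonnegative combination of translates has a stationary point. Such functions are translation-invex for a trivial reason, and $(N)$ excludes them.

(III) Every nilpotent algebra supplies a polynomial kernel, as follows.

**Lemma 1.** *Let $A$ be nilpotent of class $d$. The geodesic with $x(0)=u$, $\dot x(0)=v$ is $u+\operatorname{Exp}(tv)$, where $\operatorname{Exp}$ is a polynomial bijection of $\mathbf R^n$ with a polynomial inverse $\eta_A$. Moreover $\eta_A(h)=h+\frac12h\circ h+O(|h|^3)$ near $0$, and*

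$$\eta_A(h+w)=\eta_A(h)+w\qquad(w\in A^d).\tag{4}$$

*A function has the difference kernel $\eta_A$ if and only if it is convex along every geodesic.*

**Proof.** The series $u+\sum_{k\geqslant1}t^kP_k(v)$ solves the geodesic equation when $P_1=v$ and

$$k(k-1)P_k=-\sum_{i+j=k}ij\,P_i\circ P_j .$$

Thus $P_k$ is a combination of products of $k$ copies of $v$, and it vanishes for $k>d$. Put $\operatorname{Exp}(v)=\sum P_k(v)=v+T(v)$, and note that $P_2=-\frac12v\circ v$.

If $v\equiv v'$ modulo $A^k$, then $T(v)\equiv T(v')$ modulo $A^{k+1}$. So the equation $v=h-T(v)$ has exactly one solution, which is reached by $d$ iterations from $v=0$ and is polynomial in $h$. The case $k=d$ gives (4). Finally, along a geodesic $\eta_A(x(t)-x(s))=(t-s)\dot x(s)$. Hence (1) says that the restriction of $f$ to each geodesic lies above its tangent lines. ∎

Let $\mathcal C_A$ be the cone of functions with kernel $\eta_A$.

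**Theorem 1.** *If $A$ is nilpotent of class $d$, then $\mathcal C_A$ contains a coercive $C^\infty$ function $G$ of order $d$, with $HG$ positive definite everywhere.*

**Proof.** Choose subspaces $U_k$, possibly zero, with $A^k=U_k\oplus A^{k+1}$, and an inner product making them orthogonal. Write $x=\sum x_k$ accordingly, and for $\lambda\geqslant1$ set

$$\delta_\lambda x=\sum_{k\leqslant d}\lambda^{-k}x_k,\qquad \pi_\lambda x=\sum_{k<d}\lambda^{-k}x_k .$$

Since $U_i\circ U_j\subset A^{i+j}$ and $U_d\circ A=0$, there is $\kappa$, independent of $\lambda$, with $|\delta_\lambda(v\circ v)|\leqslant\kappa|\pi_\lambda v|^2$. After multiplying the norm by a large constant, we may take $\kappa=\frac14(2d)^{-3}$. Define

$$g_\lambda(x)=\lambda^d\bigl(\langle\pi_\lambda x\rangle-2\bigr)+\langle x_d\rangle,\qquad g=\sup_{\lambda\geqslant1}g_\lambda .$$

The first term of $g_\lambda$ is at most $-(2-\sqrt2)\lambda^d$ when $\lambda\geqslant|x|$, and at most $\lambda^{d-1}|x|\leqslant|x|^d$ otherwise. So for $x$ in a bounded set the supremum is attained in a bounded range of $\lambda$. It follows that $g$ is continuous, and $g_1\leqslant g\leqslant|x|^d+\langle x\rangle$. In particular $g$ is coercive.

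Fix $x$ and a maximizing $\lambda$, and put $z=\pi_\lambda x$. Then

$$0\geqslant\lambda\frac{\partial g_\lambda}{\partial\lambda}=\lambda^d\Bigl(d\langle z\rangle-2d-\sum_{k<d}\frac{k|z_k|^2}{\langle z\rangle}\Bigr)\geqslant\lambda^d(\langle z\rangle-2d),$$

so $\langle z\rangle\leqslant2d$. The Hessian of $\langle\cdot\rangle$ at $z$ is at least $\langle z\rangle^{-3}I$, and $|g_\lambda'(x)w|\leqslant2\lambda^d|\delta_\lambda w|$. Therefore

$$Hg_\lambda(x)(v)\geqslant\tfrac12(2d)^{-3}\lambda^d|\pi_\lambda v|^2+\langle x_d\rangle^{-3}|v_d|^2\geqslant\mu|v|^2,$$

where $\mu>0$ is uniform for $x$ in a bounded set.

Now $g\geqslant g_\lambda$, with equality at $x$. So along a geodesic arc in that bounded set, the lower second symmetric derivative of $g$ is everywhere at least $\mu|\dot x|^2$. By Schwarz's criterion for convexity, the same bound holds for the distributional second derivative. This bound passes to averages of nearby translates. Hence the convolution $G$ of $g$ with a smooth compactly supported probability density has all the required properties. ∎

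**Theorem 2.** *Let $A$ be nilpotent.*

(a) *If a $C^2$ function $F_0$ is not in $\mathcal C_A$, then $F_0+F$ fails to be invex for some $F\in\mathcal C_A$.*

(b) *The cone $\mathcal C_A$ determines the product of $A$.*

(c) *There is a $C^\infty$ diffeomorphism $\varphi$ of $\mathbf R^n$ such that every member of $\mathcal C_A$ has the form $q(\varphi(x))$ with $q$ convex, if and only if $A$ is associative. In that case one may take $\varphi(x)=\eta_A(x)=\sum_{k\geqslant1}x^k/k!$.*

**Proof.** We first show that, given a point $u$, a covector $\xi$ and $\varepsilon>0$, some smooth $F\in\mathcal C_A$ satisfies

$$F'(u)=\xi,\qquad HF(u)(v)=\varepsilon|v|^2\quad\text{for all }v.\tag{5}$$

Take a polynomial $P$ of degree at most two satisfying (5). The function $G$ of Theorem 1 has a unique minimizer, since any two points lie on a geodesic. We may assume that it is $u$ and that $G(u)=0$. For small $\delta>0$, $HP$ is positive definite on $\{G\leqslant2\delta\}$. Let $\chi$ be smooth, convex, and zero on $(-\infty,\delta]$. Then $H(\chi(G))\geqslant\chi'(G)HG$. The sublevel sets of $G$ are compact, so $F=P+\chi(G)$ has $HF\geqslant0$ if $\chi'$ is large enough on $[2\delta,\infty)$. This gives (5).

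(a) There are $u,v$ with $HF_0(u)(v)<0$. Use (5) with $\xi=-F_0'(u)$ and small $\varepsilon$. Then $F_0+F$ is stationary at $u$ and has a negative second derivative in the direction $v$.

(b) Fix $u,v$. Suppose that $F''(u)(v,v)\geqslant F'(u)\gamma$ for all smooth $F\in\mathcal C_A$. By (5), $\varepsilon|v|^2+\xi(v\circ v-\gamma)\geqslant0$ for all $\xi$. So $v\circ v$ is the only vector $\gamma$ with this property.

(c) If $\varphi$ exists, then $\gamma=\varphi'(u)^{-1}\varphi''(u)(v,v)$ has the property just considered. Hence $\varphi''(u)(v,w)=\varphi'(u)(v\circ w)$. Differentiating gives $\varphi'''(u)(v,w,y)=\varphi'(u)((v\circ w)\circ y)$, and the symmetry of $\varphi'''$ gives associativity.

Conversely, if $A$ is associative, the stated polynomial $\varphi$ satisfies $\varphi''(u)(v,v)=\varphi'(u)(v\circ v)$. It is thus affine along geodesics. Hence $\varphi(\operatorname{Exp}v)=v$, and $\varphi$ carries the geodesics onto the affinely parametrized lines. Lemma 1 completes the proof. ∎

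**Remark 1.** The correspondence between flat translation-invariant connections and associative algebras is well known; see [1], [13]. For nonassociative $A$ the connection is curved, but Theorem 1 shows that it still has a coercive convex function of polynomial growth.

## 4. Arbitrary kernels

The first result combines the argument by a theorem of the alternative, used in [3] and [9], with Helly's theorem.

**Theorem 3.** *Let $\mathcal F$ be a translation-invariant set of functions, one of which satisfies $(N)$. The following are equivalent:*

(a) *every nonnegative combination of at most $n+1$ members is invex;*

(b) *every finite nonnegative combination of members is invex;*

(c) *the members have a common difference kernel.*

**Proof.** Only (a) $\Rightarrow$ (c) needs proof. Fix $h$, and for $F\in\mathcal F$ let

$$S_F=\{y:F'(0)y\leqslant F(h)-F(0)\}.$$

Suppose that $n+1$ of these closed convex sets have no common point. Gale's alternative theorem then gives a nonnegative combination $F$ of the corresponding functions with $F'(0)=0$ and $F(h)<F(0)$, contrary to (a).

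By Helly's theorem every finite subfamily has a common point. If $f\in\mathcal F$ satisfies $(N)$, the sets belonging to the translates $f(\cdot+u_i)$ have compact intersection. So some point $\eta(h)$ lies in every $S_F$, and translation invariance gives (1). ∎

The next lemma bounds $f$ at a displacement of size $t$ along a defect by its values at displacements of typical size $\sqrt t$.

**Lemma 2.** *If $f$ is subexponential and satisfies (1), then for all $x,h$ and $t\geqslant0$,*

$$f^+(x+tb(h))\leqslant\mathbf Ef^+(x+Z_th).$$

**Proof.** Put $\psi_k(s)=e^sf(x+(k-t)h+s\eta(h))$. By (1), $\psi_k'\leqslant\psi_{k+1}$. Repeated integration gives

$$\psi_0(t)\leqslant\sum_{k<j}\frac{t^k}{k!}\psi_k^+(0)+\frac{t^j}{j!}\max_{0\leqslant s\leqslant t}\psi_j^+(s).$$

The last maximum is $O(e^j)$. Let $j\to\infty$ and multiply by $e^{-t}$. This bounds $f(x+tb(h))$ by the stated expectation, which is nonnegative. ∎

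Given $\eta$, define

$$V_0=\mathbf R^n,\qquad V_{j+1}=\operatorname{span}\{b(h):h\in V_j\}.$$

By induction $V_{j+1}\subset V_j$.

**Theorem 4.** *Let $f$ be subexponential, satisfy $(N)$, and have the difference kernel $\eta$. Then, for some $r\leqslant n$,*

$$\mathbf R^n=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_r=0 .$$

*Thus $\eta$ is triangular, in the sense that $\eta(h)\equiv h$ modulo $V_{j+1}$ for $h\in V_j$. In particular $f$ is convex on every coset of the nonzero subspace $V_{r-1}$.*

**Proof.** Suppose that $V=V_j=V_{j+1}\neq0$. The convex cone $D$ generated by $\{b(h):h\in V\}$ then has an interior point $w$ relative to $V$. If $D=V$, take $w=0$. Choose a small closed ball $B$ about $0$ in $V$, and $h_1,\dots,h_k\in V$, such that every point of $w+2B$ has the form $\sum t_ib(h_i)$ with $0\leqslant t_i\leqslant C$. For $R\geqslant1$ put $Q(R)=R(w+B)$.

Each $x\in Q(2R)$ can be written as $Rw+\sum t_ib(h_i)$ with $0\leqslant t_i\leqslant CR$. Fix $u\in\mathbf R^n$. Applying Lemma 2 $k$ times gives

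$$f^+(u+x)\leqslant\mathbf Ef^+(u+Rw+Y),\qquad Y=\sum_iZ^{(i)}_{t_i}h_i\in V,$$

with independent summands.

If $Y\in RB$, then $Rw+Y\in Q(R)$. By (3), with a small fixed $|\theta|$, the event $Y\notin RB$ has probability at most $Ce^{-cR}$. By (3) and subexponential growth, the second moment of $f^+(u+Rw+Y)$ is $O(e^{\varepsilon R})$ for every $\varepsilon>0$, uniformly in $x$. The Cauchy–Schwarz inequality now gives

$$\sup_{u+Q(2R)}f^+\leqslant\sup_{u+Q(R)}f^++C_ue^{-cR/4}.$$

Hence, for each $u$, $f^+$ is bounded on $u+Q$, where $Q=\bigcup_{i\geqslant0}Q(2^i)$. By (2), $\eta$ is bounded on $Q$.

Suppose first that $D\neq V$. Some nonzero linear functional $\ell$ on $V$ is nonnegative on $D$, and $\ell(w)>0$ because $w$ is interior. Then $\ell(\eta(2^iw))\geqslant2^i\ell(w)\to\infty$, although $2^iw\in Q$. This is a contradiction.

So $D=V$, and $Q=V$. Fix $u$. For $\delta>0$ let $x_\delta$ maximize $f(u+x)-\delta\langle x\rangle$ over $V$. The restriction of $f'(u+x_\delta)$ to $V$ has norm at most $\delta$, and $\eta(V)\subset V$. Therefore (1) gives

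$$\inf_{u+V}f\geqslant f(u+x_\delta)-\delta\sup_V|\eta|.$$

As $\delta\downarrow0$ the right side tends to $\sup_{u+V}f$. Thus $f$ is constant on every coset of $V$, contrary to $(N)$.

This proves the strict inclusions. The last assertion holds because $\eta(h)=h$ on $V_{r-1}$. ∎

**Theorem 5.** *A translation-invex function satisfying $(N)$ and $f^+=o(|x|^2)$ is convex.*

**Proof.** Theorem 3 provides a difference kernel, and Theorem 4 applies to it. We must show that $r=1$. Otherwise choose $h\in V_{r-2}$ with $w=b(h)\neq0$. Since $w\in V_{r-1}$, we have $\eta(tw)=tw$. For each $\varepsilon>0$ there is a bound $f^+(x)\leqslant C_\varepsilon+\varepsilon|x|^2$. So (1) and Lemma 2 give

$$f(u)+tf'(u)w\leqslant f(u+tw)\leqslant C_\varepsilon+\varepsilon(|u|^2+t|h|^2).$$

Divide by $t$, and let $t\to\infty$ and then $\varepsilon\to0$. We obtain $f'(u)w\leqslant0$ for all $u$, contrary to $(N)$. ∎

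**Remark 2.** Let $f$ be a nonconvex loss with a strict local minimum and bounded gradient. By Theorems 3 and 5, some instance of $(P)$ with at most $n+1$ weighted data points has a stationary point that is not a global minimum. For even $f$ this is elementary: $f(x+u)+f(x-u)$ is stationary at $x=0$, so its invexity for all $u$ gives midpoint convexity. Without symmetry a growth hypothesis is needed, as Example (i) shows.

For polynomial growth we can say more. In suitable norms, whose unit balls are very large, the kernel is nearly the identity.

**Theorem 6.** *Let $f$ have order $p$, satisfy $(N)$, and have the difference kernel $\eta$. Put $\nu=p^n$ and let $\varepsilon>0$. There is a constant $K$ such that, for every sufficiently large $R$, some inner product norm $\|\cdot\|$ and some point $z$ satisfy:*

(a) $K^{-1}R^{-\nu}|x|\leqslant\|x\|\leqslant KR^{-1}|x|$ *for all* $x$;

(b) $\|b(h)\|\leqslant R^{2\varepsilon}\|h\|^2$ *whenever* $\|h\|\leqslant R^{-\varepsilon}$;

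(c) $f^+(y+z+x)\leqslant K(R+|y|)^p$ *for all* $y$, *whenever* $\|x\|\leqslant1$.

**Proof.** For given $R\geqslant1$, call a set $S$ *$M$-admissible* if

$$f^+(y+x)\leqslant M(R+|y|)^p\qquad(x\in S,\ y\in\mathbf R^n).$$

The Euclidean ball of radius $R$ about $0$ is $M_0$-admissible, with $M_0$ independent of $R$. We shall enlarge it as long as (b) fails. All constants below are independent of $R$.

*Step 1. Every point $x$ of an $M$-admissible set satisfies $|x|\leqslant C_MR^\nu$.*

Using Theorem 4, write $x=x_0+\dots+x_{r-1}$ with $x_j\in V_j\cap V_{j+1}^\perp$. Put $y_j=-(x_0+\dots+x_{j-1})$, so that $y_0=0$ and $y_r=-x$. Since $x+y_j\in V_j$, the orthogonal projection of $\eta(x+y_j)$ on $V_j\cap V_{j+1}^\perp$ is $x_j$. By (2) and admissibility,

$$|x_j|\leqslant|\eta(x+y_j)|\leqslant C_M(R+|y_j|)^p .$$

Hence $R+|y_{j+1}|\leqslant C_M(R+|y_j|)^p$. The claim follows after $r\leqslant n$ steps.

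*Step 2. Let $\Omega$ be the unit ball of an inner product norm for which (b) fails, and let $z+\Omega$ be $M$-admissible. If $R$ exceeds a bound depending only on $f,M,p,\varepsilon$, there is an $(M+1)$-admissible ellipsoid $z'+\Omega'$, with $\Omega'$ centred at $0$, such that*

$$\Omega'\supset\tfrac12\Omega,\qquad\operatorname{vol}\Omega'\geqslant2^{-n}R^\varepsilon\operatorname{vol}\Omega .$$

Let $h$ violate (b). Then $h\neq0$, since $b(0)=0$. Put $\tau=R^{-\varepsilon}\|h\|^{-2}$ and $\theta=R^{\varepsilon/2}$. For $0\leqslant t\leqslant\tau$ let $W=|Z_t|\,\|h\|$. As $\theta\|h\|\leqslant1$ and $t\theta^2\|h\|^2\leqslant1$, (3) gives $\mathbf Ee^{\theta W}\leqslant2e$. Consequently

$$\mathbf E\bigl[(1+W)^p\,;\,W>\tfrac12\bigr]\leqslant Ce^{-\theta/4}.$$

Let $x\in z+\frac12\Omega$. If $W\leqslant\frac12$, then $x+Z_th\in z+\Omega$. In every case Step 1 gives $|x+Z_th|\leqslant C_MR^\nu(1+W)$. By Lemma 2 and the growth bound on $f$, for all $y$,

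$$f^+(y+x+tb(h))\leqslant(R+|y|)^p\bigl(M+C_MR^{p\nu}e^{-\theta/4}\bigr).$$

For large $R$, the set $z+\frac12\Omega+[0,\tau]b(h)$ is therefore $(M+1)$-admissible.

In the geometry of $\|\cdot\|$, this set contains a right circular cylinder of radius $\frac12$ and length $L=\tau\|b(h)\|>R^\varepsilon$. The inscribed ellipsoid, with semi-axes $\frac L2,\frac12,\dots,\frac12$, is the one required.

*Step 3.* Fix an integer $k$ with $n+k\varepsilon>n\nu$, and start from the Euclidean ball of radius $R$. If Step 2 could be applied $k$ times, it would produce an $(M_0+k)$-admissible ellipsoid of volume at least $cR^{n+k\varepsilon}$. Step 1 bounds this volume by $CR^{n\nu}$, which is impossible for large $R$.

So after fewer than $k$ applications we reach an $(M_0+k)$-admissible ellipsoid $z+\Omega$ whose norm satisfies (b). Admissibility gives (c). The set $\Omega$ contains the Euclidean ball of radius $2^{-k}R$, and this together with Step 1 gives (a). ∎

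## 5. Twice differentiable kernels

Let $f$ satisfy $(N)$ and (1), with $\eta$ twice differentiable at $0$. The first-order terms of (1) give $f'(u)(\eta'(0)v-v)\leqslant0$ for all $u,v$, so $\eta'(0)=I$. The product $v\circ w=\eta''(0)(v,w)$ defines the *algebra of* $\eta$, and

$$b(h)=\tfrac12h\circ h+o(|h|^2)\qquad(h\to0).\tag{6}$$

Second-order expansions of a kernel were already used by Craven [2].

**Theorem 7.** *Let $f$ have order $p$, satisfy $(N)$, and have a difference kernel $\eta$ that is twice differentiable at $0$. Then the algebra $A$ of $\eta$ is nilpotent, of class $d\leqslant p$. Every function with kernel $\eta$ belongs to $\mathcal C_A$.*

**Proof.** Let $0<\varepsilon<\frac12$, and take the norm of Theorem 6 for a large $R$. Letting $h\to0$ in part (b) and using (6), we get $\|v\circ v\|\leqslant2R^{2\varepsilon}\|v\|^2$. Polarization and the parallelogram law give

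$$\|v\circ w\|\leqslant2R^{2\varepsilon}\|v\|\,\|w\| .$$

If $w$ is a product of $k$ fixed vectors, the upper bound in part (a) now yields

$$\|w\|\leqslant CR^{-k(1-2\varepsilon)},\tag{7}$$

with $C$ independent of $R$. The lower bound in part (a) gives $|w|\leqslant CR^{\nu-k(1-2\varepsilon)}$. Letting $R\to\infty$, we find that $w=0$ when $k(1-2\varepsilon)>\nu$. So $A$ is nilpotent; let $d$ be its class.

Next let $F$ have kernel $\eta$. Each mollification $\tilde F$ of $F$ also has kernel $\eta$, and the second-order terms of (1) give $H\tilde F\geqslant0$. By Lemma 1, $\tilde F$ has kernel $\eta_A$. Passing to the limit, locally in $C^1$, gives $F\in\mathcal C_A$.

In particular $f\in\mathcal C_A$, so (2) holds for $\eta_A$. Choose a nonzero product $w$ of $d$ vectors, and put $s=1/\|w\|$. By (4), (2) and part (c) of Theorem 6,

$$s|w|=|\eta_A(z+sw)-\eta_A(z)|\leqslant CR^p .$$

By (7), $s\geqslant cR^{d(1-2\varepsilon)}$. Letting $R\to\infty$ gives $d(1-2\varepsilon)\leqslant p$, and $\varepsilon$ is arbitrary. ∎

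Theorem 1 shows that the bound $d\leqslant p$ is attained for every nilpotent algebra. For coercive functions the result can be stated without kernels.

**Theorem 8.** *Let $A$ be any algebra and let $p\geqslant1$. There is a coercive $C^1$ function of order $p$, convex along every geodesic arc of $A$, if and only if $A$ is nilpotent of class at most $p$.*

**Proof.** Sufficiency is Theorem 1. For necessity, let $f$ be such a function. The map sending an initial velocity to the displacement at time $1$ is defined near $0$. It has a smooth local inverse $\eta_0(h)=h+\frac12h\circ h+O(|h|^3)$, and (1) holds with $\eta_0$ for all $u$ and all small $h$.

Let $F$ be a nontrivial nonnegative combination of translates of $f$. Then $F$ is coercive, and each of its stationary points is a local minimum. A standard mountain pass argument, which we recall, shows that $F$ is invex.

Suppose that $u$ is stationary, $x_1$ is a global minimizer, and $F(u)>F(x_1)$. Let $\gamma$ be the infimum of the levels at which $u$ and $x_1$ lie in one component of a sublevel set. The intersection $S$ of these nested components is compact and connected, contains both points, and lies in $\{F\leqslant\gamma\}$. The stationary points in $S$ of value $\gamma$ form a closed subset. It is also open in $S$, since these points are local minima. It omits $x_1$, so it is empty. For small $t>0$, the map $x\mapsto x-t\nabla F(x)$ therefore carries $S$ into $\{F<\gamma\}$, while fixing $u$ and $x_1$. The image is compact and connected, which contradicts the choice of $\gamma$.

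Thus $f$ is translation-invex, and Theorem 3 gives a difference kernel. Redefine this kernel to be $\eta_0$ near $0$, and apply Theorem 7. ∎

**Remark 3.** The passage from Theorem 6 to Theorem 7 resembles Gromov's passage from almost flatness to nilpotency [5], although none of his results is used. Two questions are left open. For kernels that are not twice differentiable at $0$, Theorems 4 to 6 give restrictions but no classification. Also, I do not know whether subexponential growth already forces nilpotency in Theorem 7.

## 6. Examples

(i) On $\mathbf R^2$ let $v\circ w=(0,-2v_1w_1)$. This algebra is associative of class $2$, and $\eta_A(h)=(h_1,h_2-h_1^2)$. The cone $\mathcal C_A$ consists of the functions $q(x_1,x_2-x_1^2)$ with $q$ convex. It contains the Rosenbrock function $(1-x_1)^2+100(x_2-x_1^2)^2$; compare [14] and [10, Example 3]. With this loss, $(P)$ is invex for all data. The cone also contains

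$$f(x)=\bigl(1+x_1^2+(x_2-x_1^2)^2\bigr)^{1/2},$$

which is coercive and $O(|x|^2)$. Since $f(\pm2,4)=\sqrt5$ and $f(0,4)=\sqrt{17}$, it is not even quasiconvex. So $o(|x|^2)$ cannot be replaced by $O(|x|^2)$ in Theorem 5.

(ii) The coercive function $f_0(s)=e^{2s}-2e^s-s$ is a convex function of $e^s$, so it has the kernel $e^h-1$. Its second derivative is negative for $s<-\log2$. Hence $f(x)=\sum_if_0(\varepsilon x_i)$ is coercive, translation-invex and $O(e^{2\varepsilon|x|})$, but has a negative definite Hessian at some points. Theorem 4 therefore fails at every positive exponential rate.

(iii) On $\mathbf R^n$ let $e_i\circ e_i=e_{i+1}$ for $i<n$, with all other products of basis vectors zero. Giving $e_i$ the weight $2^{i-1}$ shows that the class is $2^{n-1}$. By Theorems 1 and 7, the least order of a member of $\mathcal C_A$ satisfying $(N)$ is exactly $2^{n-1}$. For $n\geqslant3$ we have $(e_1\circ e_1)\circ e_2=e_3$ and $e_1\circ(e_1\circ e_2)=0$. By Theorem 2, no smooth change of variables makes all members of this cone convex.

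(iv) On $\mathbf R^2$ let $e_1\circ e_2=e_1$ and $e_1\circ e_1=e_2\circ e_2=0$. The function $x_1^2e^{x_2}$ is convex along the geodesics (see [15, Example 3.5]), and so is the coercive function $x_1^2e^{x_2}+x_2^2$. Here $A^2\circ A^2=0$, so the product is triangular in the sense suggested by Theorem 4. But $A$ is not nilpotent. By Theorem 8, no coercive $C^1$ function of polynomial growth is convex along these geodesics.
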